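# Choosing the Pairs Before Building the Forest

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Steiner forest problem with penalties: given a graph with edge costs and a list of vertex pairs, we may leave some pairs unconnected at a price. We ask whether the pairs to give up can be chosen in polynomial time, so that the ordinary Steiner forest instance that remains is almost as cheap as the optimal solution. For Steiner trees, Archer, Bateni, Hajiaghayi and Karloff made such a choice by moat growing. The direct analogue of their lemmas is false for forests.

We show that the choice can nevertheless be made. For every $0<\epsilon\le1$ we compute one ordering of the pairs such that, for every $z$, deleting a prefix of penalty $O(\epsilon^{-1}\log^2(2/\epsilon))\,z$ leaves pairs that can be connected for at most $1+\epsilon$ times the cost of the best forest paying penalty at most $z$. Any Steiner forest algorithm can then be used as a black box. In planar and bounded-treewidth graphs this gives a factor $1+\epsilon$ on the edge cost with a constant factor on the penalty. If exactly $z$ pairs may be dropped, a randomized variant respects that bound and makes $(2/\epsilon)^{O(z)}$ calls to the black box. Unless NP $\subseteq$ P/poly, no polynomial-time rule for choosing the pairs can improve our factor on the penalty to $o(1/\epsilon)$.

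## 1 Introduction

A prize-collecting problem asks two things at once: whom to serve, and how to serve them. In the prize-collecting Steiner forest problem (PCSF) we are given a connected graph $G=(V,E)$ with positive edge costs $c$ and a list $D$ of *demands*. A demand $q$ is a pair of distinct vertices, called *terminals*, and carries a penalty $\pi_q\ge0$. The same pair may be listed several times. For an edge set $O$, let $U(O)$ be the set of demands whose ends are not connected in $O$. The goal is to minimize
$$c(O)+\pi(U(O)).$$
In the version *with outliers* we instead minimize $c(O)$ subject to $\pi(U(O))\le z$, and we call this minimum $OPT_z$. For $Y\subseteq D$, we write $\mathrm{sf}(Y)$ for the least cost of connecting every demand of $Y$. When all demands share a root, these become Steiner tree problems.

Archer, Bateni, Hajiaghayi and Karloff [5] broke the factor 2 for prize-collecting Steiner tree by separating the two questions. They grow moats with the penalties multiplied by some $\beta>1$ and discard the vertices that die. Their Lemma 4 bounds the discarded penalty by $2OPT/\beta$. Their Lemma 5 shows that the survivors can be attached to the unknown optimal tree for at most $2\beta$ times the penalty that this tree pays. The optimal tree enters the resulting bound with coefficient 1, even though it is NP-hard to find. Hence any Steiner tree algorithm can be run on the survivors, and its ratio is nearly preserved on the edge cost.

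We ask whether the same separation is possible for forests. There are reasons for doubt. An optimal forest partitions the terminals in an unknown way, and both ends of a dropped demand may lie close to the forest while remaining expensive to join. Moreover, PCSF is APX-hard on series-parallel graphs [8], although Steiner forest has approximation schemes on planar and bounded-treewidth graphs [7]. In fact the two lemmas of [5], transcribed to forests, are false with any constants (Proposition 12).

PCSF has a 2-approximation [2]. The version with outliers includes the $k$-forest problem, which is related to densest $k$-subgraph [17] and for which the published ratios are polynomial [12]. If the penalty budget may be exceeded, threshold rounding [10, 17] gives cost $2\,OPT_z/(1-\epsilon)$ and penalty $z/\epsilon$. This method inherits the integrality ratio of a relaxation. That ratio is 2 for the cut relaxation, even on planar graphs, and was recently shown to be below 2 for a bidirected relaxation [22, 23]. The method cannot use an algorithm whose guarantee holds only against the integer optimum, such as an approximation scheme. The planar reductions of [8, 11] also discard demands, but what they leave is still a prize-collecting instance.

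In this paper we show that the separation is possible after all. Given $0<\epsilon\le1$, we order the demands so that for every $z$, deleting a prefix of penalty at most $\kappa z$ leaves a set $X$ with
$$\mathrm{sf}(X)\le(1+\epsilon)\,OPT_z,\qquad\text{where }\ \kappa=O\big(\epsilon^{-1}\log^2(2/\epsilon)\big).$$
The ordering depends only on $\epsilon$, the penalties and the distances between terminals. A $\rho$-approximation for Steiner forest therefore gives cost $\rho(1+\epsilon)OPT_z$ and penalty $\kappa z$. On planar and bounded-treewidth graphs, this is to our knowledge the first algorithm with edge cost within $1+\epsilon$ and penalty within a constant. In general graphs one can use the algorithms with $\rho<2$ of [3, 16].

The same analysis gives two more results. With unit penalties, a randomized algorithm drops at most $z$ demands and achieves the ratio $\rho(1+\epsilon)$ using $O((z+1)\kappa^z)$ calls to the black box. For fixed $\epsilon$ this is polynomial when $z$ is logarithmic. Second, in every graph, the optimal cost for independent random demands is concentrated within $1\pm\epsilon$ once its median is large compared with the longest demand.

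We also show that any polynomial-time rule for choosing the demands needs $\kappa=\Omega(1/\epsilon)$, even for trees, unless NP $\subseteq$ P/poly. A gap of $\log^2(1/\epsilon)$ remains. We do not improve the ordinary worst-case ratio for PCSF.

Everything rests on Lemma 1. It assigns shares to the demands so that *any* edge set can be completed for the shares of the demands it misses, plus a small error. The closest earlier result is the strict cost sharing scheme of Gupta and Kumar [15]. Their shares complete the output of one particular constant-factor algorithm, whereas we must complete an optimal forest that we cannot see. We borrow their contracted metric and their width potential, and our Lemma 8 is a batch version of their charging argument. A related batch charging appears in [14]. Joining components that are close relative to their size is the idea behind prize-collecting clustering [7]. What we add is a thinning step, which reroutes most demands of a given length through a few of the others.

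Section 2 gives the ordering and derives the main theorem from Lemma 1. Section 2.1 constructs the shares and Section 2.2 analyzes them. Section 3 treats few outliers, tours and random demands, and Section 4 contains the lower bounds.

## 2 Prize-collecting Steiner Forest Problem

All data are rational, and $d$ denotes distance in $G$. The *length* of a demand is the distance between its ends. We begin by stating the main lemma, whose proof occupies Sections 2.1 and 2.2.

**Lemma 1.** *Let $0<\eta\le1$ and $Y\subseteq D$. From the distances between terminals one can compute, in time polynomial in the input size and $\log(1/\eta)$, shares $\alpha_q\ge0$ for $q\in Y$ with the following properties.*

1. *$\alpha(Y)\le\Lambda\,\mathrm{sf}(Y)$, where $\Lambda=\Lambda(\eta)=O(\log^2(2/\eta))$.*
2. *For every $O\subseteq E$ there is an edge set $F$ such that $O\cup F$ connects all of $Y$ and*
$$c(F)\le\alpha(Y\cap U(O))+\eta\,\big(c(O)+\mathrm{sf}(Y)\big).\tag{1}$$

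As in [5], the set $F$ is only shown to exist. Our algorithm never builds it.

Fix $0<\epsilon\le1$, and put $\eta=\epsilon/12$ and $\kappa=8\Lambda/\epsilon$. The algorithm in Figure 1 charges the demands in proportion to their shares, in the manner of the local-ratio method [6]. It drops a demand when the charge reaches its penalty.

> **RANK**
>
> **Input:** An instance of PCSF and $\epsilon$.
> **Output:** An ordering of $D$.
>
> Set $Y=D$ and $p_q=0$ for all $q$. While $Y\ne\emptyset$:
>
> 1. Compute the shares $\alpha$ of Lemma 1 for $Y$.
> 2. Raise $p_q$ at rate $\alpha_q/\alpha(Y)$ for all $q\in Y$, until some $q\in Y$ has $p_q=\pi_q$.
> 3. Remove this $q$ from $Y$ and append it to the ordering.

Figure 1: Ordering the demands.

Taking $O=\emptyset$ in (1) shows that $\alpha(Y)>0$, so the rates are well defined. There are $|D|$ iterations. Each adds only polynomially many bits to a common denominator of the $p_q$, so the running time is polynomial.

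The next lemma says that as long as $Y$ is too expensive compared with $O$, a fixed fraction of the charge falls on demands that $O$ drops.

**Lemma 2.** *If $\mathrm{sf}(Y)>(1+\epsilon)c(O)$, then $\alpha(Y\cap U(O))\ge\alpha(Y)/\kappa$.*

*Proof.* Let $F$ be as in Lemma 1. We count $F$ twice so that the calculation can be reused for tours:
$$\mathrm{sf}(Y)\le c(O)+2c(F)\le c(O)+2\alpha(Y\cap U(O))+\tfrac{\epsilon}{6}\big(c(O)+\mathrm{sf}(Y)\big).$$
Substituting $c(O)<\mathrm{sf}(Y)/(1+\epsilon)$ gives
$$2\alpha(Y\cap U(O))\ge\frac{2\epsilon/3-\epsilon^2/6}{1+\epsilon}\,\mathrm{sf}(Y)\ge\frac\epsilon4\,\mathrm{sf}(Y)\ge\frac{\epsilon}{4\Lambda}\,\alpha(Y).\qquad\square$$

**Theorem 3.** *For $z\ge0$, let $X_z$ be the set of demands left after deleting the longest prefix of RANK's ordering whose penalty is at most $\kappa z$. Then $\mathrm{sf}(X_z)\le(1+\epsilon)OPT_z$.*

*Proof.* Let $O$ attain $OPT_z$. Let $Y^*$ be the first value of $Y$ in the run with $\mathrm{sf}(Y)\le(1+\epsilon)c(O)$. It exists because the run ends with $Y=\emptyset$.

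Until $Y^*$ is reached, $p(D)$ grows at rate 1. By Lemma 2, $p(U(O))$ grows at rate at least $1/\kappa$. Since $p\le\pi$ throughout, at the moment $Y^*$ is reached we have
$$\pi(D- Y^*)=p(D- Y^*)\le p(D)\le\kappa\,p(U(O))\le\kappa z.$$
Hence $X_z\subseteq Y^*$, and the theorem follows because $\mathrm{sf}$ is monotone. $\square$

**Corollary 4.** *Suppose that Steiner forest on $G$ has a polynomial-time $\rho$-approximation for every subset of the demands. Then in polynomial time one can find:*

1. *for any given $z$, a forest of cost at most $\rho(1+\epsilon)OPT_z$ that pays penalty at most $\kappa z$;*
2. *a forest $H$ such that every $O\subseteq E$ satisfies*
$$c(H)+\pi(U(H))\le\rho(1+\epsilon)\,c(O)+\kappa\,\pi(U(O)).$$

*For fixed $\epsilon$, one may take $\rho=1+\epsilon$ on planar graphs and on graphs of bounded treewidth.*

*Proof.* For the first claim, run the black box on $X_z$. For the second, run it on every suffix of the ordering and keep the forest with the best objective value. The suffix $X_z$ with $z=\pi(U(O))$ gives the bound. The last sentence uses the approximation schemes of [7]. $\square$

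### 2.1 Inner workings of the share computation

Let $h=\lceil\log_2(2/\eta)\rceil$, so that $2^{1-h}\le\eta$. Rescale so that distinct terminals are more than $2^h$ apart.

We first run the 2-approximation for Steiner forest [1] on the complete graph on the terminals of $Y$, with lengths $d$. Forbidding Steiner vertices at most doubles the optimum, so the resulting forest has length at most $4\,\mathrm{sf}(Y)$. We treat each of its trees separately. Fix one, with vertex set $R$ and length $\ell$. From now on "demand" means a demand of $Y$ with both ends in $R$.

**Definition 5 (Contracted distance).** For a partition $P$ of $R$, let $d_P$ be the shortest-path distance on $R$ when a step inside a block of $P$ is free and any other step $uv$ costs $d(u,v)$. We also regard $d_P$ as a metric on the blocks. A block *separates* a demand if it contains exactly one of its ends. A block is *active* if it separates some demand.

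The meaning of $d_P$ is as follows. If each block of $P$ lies within one component of an edge set $H$, then $u$ and $v$ can be joined by adding to $H$ edges of cost at most $d_P(u,v)$.

The thinning step uses a sparse spanner in which a small set of edges is free. Its construction combines standard ball growing [20] with a separate treatment of large balls.

**Lemma 6.** *Given a multigraph $\Gamma$ on $n$ nodes and an integer $g\ge1$, one can find in polynomial time edge sets $Z\subseteq K\subseteq E(\Gamma)$ with*
$$|K|\le3n,\qquad |Z|\le(4g+3)\,n/2^g,$$
*such that the ends of every edge of $\Gamma$ are joined by a path in $K$ having at most $4g+2$ edges outside $Z$.*

*Proof.* Call a node *heavy* if at least $2^g$ nodes lie within $g$ hops of it. Choose as *centers* a maximal set of heavy nodes that are pairwise more than $2g$ hops apart. There are at most $n/2^g$ centers. Call a node *covered* if it is within $2g+1$ hops of a center. Every heavy node and all its neighbors are covered.

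Put into $K$ a breadth-first forest on the covered nodes, rooted at the centers. Then choose a maximal set of further edges that join its trees without creating a cycle. For each chosen edge, put into $Z$ and $K$ that edge and the two tree paths from its ends to their centers. So far $K$ is a forest, and $Z$ has the stated size. If an edge of $\Gamma$ has both ends covered, then their centers are connected in $Z$, so the edge has the required path.

Every other edge lies in the subgraph induced by the nodes that are not heavy. In this subgraph pick any node, and let $B(t)$ be its ball of radius $t$. Take the least $t\ge0$ with $|B(t+1)|\le2|B(t)|$. Since the node is not heavy, $t<g$. Add a breadth-first tree of $B(t+1)$ to $K$, delete $B(t)$ from the subgraph, and repeat. The tree has fewer than $2|B(t)|$ edges, and it joins the ends of every deleted edge by a path of at most $2g$ edges. This phase adds at most $2n$ edges in total. $\square$

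We take $g=2h+20$ and write $\lambda=4g+2$. Figure 2 gives the share computation.

> **SHARES**
>
> Start with all shares zero, and let $P_1$ be the partition of $R$ into singletons. For $j=1,2,\dots$, while $P_j$ has an active block:
>
> 1. **Link.** For each active block of $P_j$, choose a demand that it separates as its *witness*. Form the graph on the active blocks in which two are adjacent if their $d_{P_j}$-distance is at most $2^j$. Let $L_j$ be a spanning forest of this graph, and call its edges *links*. For each link, add $2^j$ to the share of each of its two witnesses. Merge blocks along the links to obtain $Q_j$.
>
> 2. **Collect.** Let $B_j$ consist of the demands of length at most $2^{j+h}$ whose ends lie in different blocks of $Q_j$. View them as edges between blocks, and let $K_{j,0}\subseteq B_j$ be a spanning forest of this multigraph.
>
> 3. **Thin.** For $i=1,\dots,h$, put $\delta=2^{j+i}$ and do the following, measuring distance by $d_{Q_j}$.
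>    - Add $2(\lambda+1)\delta$ to the share of every demand in $K_{j,i-1}$.
>    - Call a demand of $K_{j,i-1}$ *short* if its ends are within $\delta$ of each other, and *long* otherwise.
>    - Let $N_{j,i}$ be a maximal set of ends of long demands that are pairwise more than $\delta$ apart. Assign each end of a long demand to a point of $N_{j,i}$ within distance $\delta$, its *net point*.
>    - The long demands now form a multigraph on $N_{j,i}$. Apply Lemma 6 to it to obtain $Z_{j,i}\subseteq K_{j,i}$.
>
> 4. **Contract.** Merge blocks of $Q_j$ along $K_{j,0}$ to obtain $P_{j+1}$.

Figure 2: Computing the shares within one tree.

At $i=h$ every demand is short, so $K_{j,h}=\emptyset$. After stage $j$, no demand of length at most $2^{j+h}$ is separated. The number of stages is therefore polynomial.

**Lemma 7.** *In every stage $j$:*

1. *every demand separated by a block of $P_j$ has length more than $2^{j-1+h}$;*
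2. *distinct active blocks of $P_j$ are at $d_{P_j}$-distance more than $2^{j-1}$;*
3. *distinct active blocks of $Q_j$ are at $d_{Q_j}$-distance more than $2^j$.*

*Proof.* The first two claims hold for $j=1$ by the scaling. For $j>1$ the first claim was just observed.

For the others, suppose that $P'$ arises from $P$ by merging active blocks only. Suppose also that active blocks of $P$ that end up in different blocks of $P'$ are at $d_P$-distance more than $x$. Each active block of $P'$ is a union of active blocks of $P$. So a path between two active blocks of $P'$ contains a stretch that joins two active blocks of $P$, lying in different blocks of $P'$, and in between visits only inactive blocks of $P$. Those blocks were not merged, so the stretch is longer than $x$.

Apply this with $x=2^j$, first to $(P_j,Q_j)$ and then to $(Q_j,P_{j+1})$. This gives the third claim for $j$ and the second for $j+1$. $\square$

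### 2.2 Analysis

The sets $L_j$, $K_{j,0}$ and $N_{j,i}$ are well separated at their own scales. Separation alone would bound the cost of each scale by $O(\ell)$, and there may be many scales. The next lemma uses the contractions to bound all scales together.

**Lemma 8.** *Let $\Pi_1,\Pi_2,\dots$ be partitions of $R$, each a coarsening of the previous one, and let $\delta_j=2^j\delta_0$ with $\delta_0>0$. Let $M_1,M_2,\dots$ be finitely many sets of ordered pairs from $R$ such that:*

- *each $(u,v)\in M_j$ has $d_{\Pi_j}(u,v)>\delta_j$, and $u,v$ lie in the same block of $\Pi_{j+1}$;*
- *the first coordinates of distinct pairs in $M_j$ are at $d_{\Pi_j}$-distance more than $\delta_j$.*

*Then $\sum_j\delta_j|M_j|\le128\,\ell$.*

*Proof.* Let $m_j=|M_j|$ and $k_j=\sum_{i\ge j}m_i$. Call a block of $\Pi_j$ *needed* if it contains a point of some pair in $M_j\cup M_{j+1}\cup\cdots$. There are at most $2k_j$ needed blocks. Let $\Phi_j$ be the least $d_{\Pi_j}$-length of a tree on blocks of $\Pi_j$ that contains all the needed ones. Then $\ell\ge\Phi_1\ge\Phi_2\ge\cdots\ge0$.

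Take a tree attaining $\Phi_j$. By shortcutting we may assume that each of its unneeded blocks has degree at least 3, so it has at most $4k_j$ edges. Call an edge *small* if its length is at most $\delta_j/32$. The small edges divide the nodes of the tree into connected *pieces*.

Call $(u,v)\in M_j$ *crowded* if a path of 16 small edges starts at the block of $u$. Such a path stays within $\delta_j/2$ of $u$, so the paths of different pairs are disjoint. Hence at most $k_j/4$ pairs are crowded, and the number $m'$ of the other pairs is at least $m_j-k_j/4$.

If $(u,v)$ is not crowded, the whole piece of $u$ lies within $\delta_j/2$ of $u$. It thus contains neither $v$ nor the first coordinate of another pair of $M_j$. Viewed as edges between pieces, these $m'$ pairs are not loops and touch at least $m'$ pieces. They therefore contain a forest with at least $m'/2$ edges.

The edges of the tree that are not small form a spanning tree on the pieces. After adding that forest, we can delete at least $m'/2$ of them and remain connected. The added pairs have length zero in $\Pi_{j+1}$, and no other edge becomes longer. Thus
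$$\Phi_j-\Phi_{j+1}\ge\frac{\delta_j}{64}\Big(m_j-\frac{k_j}{4}\Big).$$
Finally, $\sum_j\delta_jk_j=\sum_i m_i\sum_{j\le i}\delta_j\le2\sum_i\delta_im_i$. Summing over $j$ gives $\ell\ge\frac1{128}\sum_j\delta_jm_j$. $\square$

We use Lemma 8 in three ways.

- Root each tree of $L_j$ and write each link as (a point of the child, a point of the parent). Take $\Pi_j=P_j$ and $\delta_j=2^{j-1}$.
- Orient the forest $K_{j,0}$ from child to parent in the same way. Take $\Pi_j=Q_j$ and $\delta_j=2^j$.
- For fixed $i$, pair each $u\in N_{j,i}$ with the other end of a long demand at $u$. Take $\Pi_j=Q_j$ and $\delta_j=2^{j+i}$.

The distance conditions hold by Lemma 7 in the first two cases and by construction in the third. In all three cases the two points of a pair share a block of $P_{j+1}$, and hence of $Q_{j+1}$. For each $1\le i\le h$ we obtain
$$\sum_j2^{j-1}|L_j|\le128\ell,\qquad\sum_j2^j|K_{j,0}|\le128\ell,\qquad\sum_j2^{j+i}|N_{j,i}|\le128\ell.\tag{2}$$

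We can now prove the main lemma.

**Proof of Lemma 1.** By (2), the linking steps hand out shares of total at most $512\ell$. Since $|K_{j,i}|\le3|N_{j,i}|$, (2) also gives $\sum_j2^{j+i-1}|K_{j,i-1}|\le384\ell$ for each $1\le i\le h$. So the thinning steps hand out at most $4(\lambda+1)\cdot384\,h\ell=O(h^2)\ell$. The lengths $\ell$ of all the trees sum to at most $4\,\mathrm{sf}(Y)$, which proves property 1.

For property 2, fix $O$ and write $U=U(O)$. We start with $H=O$ and buy edges, following SHARES tree by tree and stage by stage. We maintain that at the start of stage $j$, each block of $P_j$ lies within one component of $H$. When the last stage of a tree ends, all its demands are connected.

*Repairing the links.* Take the links of $L_j$ one at a time. If the two blocks of a link lie in different components of $H$, join them at cost at most $2^j$. If either witness belongs to $U$, the share that it received for this link pays for the purchase.

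To pay for the remaining purchases, define the *width* of a component of $H$ as the largest cost of a component of $O$ inside it. The sum of the widths is initially $c(O)$, and it never increases as edges are added. If neither witness is in $U$, then $O$ connects both of them. By Lemma 7, both components being joined then have width more than $2^{j-1+h}$. The purchase lowers the sum of the widths by more than this amount. Over all trees and stages together, such purchases therefore cost at most
$$2^{1-h}c(O)\le\eta\,c(O).$$

Now each block of $Q_j$ lies within one component of $H$, so we may buy paths at their $d_{Q_j}$-length.

*Undoing the thinning.* For $i=h,h-1,\dots,1$, we assume that $H$ connects the demands of $K_{j,i}$ and make it connect those of $K_{j,i-1}$. The assumption holds at the start because $K_{j,h}=\emptyset$.

Let $\delta=2^{j+i}$. To *anchor* a long demand is to join each of its ends to its net point, at total cost at most $2\delta$. Once a demand of $K_{j,i}$ is anchored, its two net points are connected in $H$. We first anchor every demand of $Z_{j,i}$.

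Now let $q\in K_{j,i-1}$. If $q\notin U$, it is already connected. If $q\in U$ is short, we connect it at cost at most $\delta$. If $q\in U$ is long, Lemma 6 provides a path in $K_{j,i}$ between its net points with at most $\lambda$ demands outside $Z_{j,i}$. We anchor these demands and $q$ itself, and this connects $q$. In either case the cost is at most $2(\lambda+1)\delta$, which is the share that $q$ received in this round.

After round $i=1$, the demands of $K_{j,0}$ are connected. So each block of $P_{j+1}$ lies within one component of $H$, as required.

The only purchases not yet paid for are the anchors of the sets $Z_{j,i}$. By Lemma 6 and (2), their cost over all trees is at most
$$2(4g+3)2^{-g}\cdot h\cdot128\cdot4\,\mathrm{sf}(Y)=\frac{h(8h+83)}{2^{h+10}}\,2^{-h}\,\mathrm{sf}(Y)\le\eta\,\mathrm{sf}(Y).$$
No part of any share was spent twice, and only shares of demands in $U$ were spent. This proves (1). $\blacksquare$

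## 3 Few Outliers, Tours and Random Demands

When few demands are to be dropped, the factor $\kappa$ can be moved from the penalty into the running time. We sample in proportion to the shares, much as is done with degrees for feedback vertex set [9].

**Theorem 9.** *Suppose that all penalties equal 1, that $z$ is a non-negative integer, and that we have a black box as in Corollary 4. There is a randomized algorithm that makes $O((z+1)\kappa^z)$ calls to it, with polynomial extra work per call, and returns a forest leaving at most $z$ demands unconnected. With probability at least $1-1/e$, this forest costs at most $\rho(1+\epsilon)OPT_z$.*

*Proof.* A trial starts with $Y=D$. It then performs $z$ deletions, or fewer if $Y$ becomes empty. Each deletion computes the shares for the current $Y$ and removes $q$ with probability $\alpha_q/\alpha(Y)$. We call the black box on every value that $Y$ takes, and return the cheapest forest seen in $\lceil\kappa^z\rceil$ independent trials.

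Let $O$ attain $OPT_z$. While $\mathrm{sf}(Y)>(1+\epsilon)c(O)$, Lemma 2 says that the next deletion lies in $U(O)$ with probability at least $1/\kappa$. Once all of $U(O)$ has been deleted, $\mathrm{sf}(Y)\le c(O)$. Since $|U(O)|\le z$, each trial reaches a set with $\mathrm{sf}(Y)\le(1+\epsilon)c(O)$ with probability at least $\kappa^{-z}$. $\square$

The ordering also works when the demands must be served by closed walks. Call a multiset of edges a *tour system* if all its degrees are even. Let $\mathrm{cyc}(Y)$ be the least cost of a tour system connecting every demand of $Y$.

**Theorem 10.** *The sets $X_z$ of Theorem 3 also satisfy $\mathrm{cyc}(X_z)\le(1+\epsilon)c(O)$ for every tour system $O$ with $\pi(U(O))\le z$.*

*Proof.* Apply Lemma 1 to the set of edges used by $O$. Then $O$ together with two copies of $F$ is a tour system, so $\mathrm{cyc}(Y)\le c(O)+2c(F)$. Since $\mathrm{sf}(Y)\le\mathrm{cyc}(Y)$, the proofs of Lemma 2 and Theorem 3 apply with $\mathrm{cyc}$ in place of $\mathrm{sf}$. $\square$

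Our last application involves no penalties. We use Talagrand's inequality [21] in the following form. For an event $A$ in a finite product probability space, let $d_T(\omega,A)$ be the supremum, over non-negative vectors $a$ of Euclidean norm 1, of $\min_{\omega'\in A}\sum_{i:\omega_i\ne\omega'_i}a_i$. Then $\Pr[A]\cdot\Pr[d_T(\omega,A)\ge u]\le e^{-u^2/4}$.

**Theorem 11.** *Let $\omega_1,\dots,\omega_n$ be independent, each either empty or a demand of length at most $\tau$. Let $f(\omega)$ be the optimal Steiner forest cost for these demands, and let $M>0$ be a median of $f$. For $0<\epsilon\le1$,*
$$\Pr\big[\,|f-M|\ge\epsilon M\,\big]\le4\exp\Big(-\Omega\Big(\frac{\epsilon^2M}{\tau\log^2(2/\epsilon)}\Big)\Big).$$

*Proof.* Here we use Lemma 1 with $\eta=\epsilon/8$. Let $t>0$ and $s\le(1-4\eta)t$. Fix $\omega$ with $f(\omega)\ge t$, let $\alpha$ be its shares (zero on empty coordinates), and put $a_i=\min(\alpha_i,\tau)$. Then $\sum_ia_i^2\le\tau\Lambda f(\omega)$.

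Suppose $f(\omega')\le s$, and let $I$ be the set of coordinates where $\omega$ and $\omega'$ differ. Take an optimal forest for $\omega'$, and add a shortest path for each demand $\omega_i$ with $i\in I$ and $\alpha_i>\tau$. Applying (1) to this edge set gives
$$f(\omega)\le(1+\eta)\big(s+a(I)\big)+\eta f(\omega).$$
Hence $a(I)\ge(1-2\eta)f(\omega)-s\ge2\eta f(\omega)$. It follows that $d_T(\omega,\{f\le s\})\ge2\eta\sqrt{t/(\tau\Lambda)}$, and so
$$\Pr[f\le s]\cdot\Pr[f\ge t]\le\exp\big(-\eta^2t/(\tau\Lambda)\big).$$
Use this with $(s,t)=(M,(1+\epsilon)M)$ and with $(s,t)=((1-\epsilon)M,M)$. $\square$

## 4 Lower Bounds

When all demands share a root, Lemma 1 is easy. Take a minimum spanning tree on the terminals, and give each terminal the length of its parent edge as its share. These shares sum to at most $2\,\mathrm{sf}(Y)$ and satisfy (1) with no error term. RANK then has $\kappa=O(1/\epsilon)$, the trade-off implicit in [5].

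For forests, the error term and a logarithmic factor are both necessary. Our example is the high-girth instance familiar from the analysis of greedy algorithms [15].

**Proposition 12.**

1. *For every sufficiently small $\eta>0$ there is an instance in which all shares satisfying (1) have $\alpha(Y)=\Omega(\log(1/\eta))\,\mathrm{sf}(Y)$.*
2. *There is no constant $C\ge1$ with the following property. For every instance and every $\beta>1$, there is a set $X\subseteq D$ such that every edge set $O$ can be extended to connect $X$ at cost at most $C\beta\,\pi(U(O))$ and satisfies $\pi(D- X)\le C\,(c(O)/\beta+\pi(U(O)))$.*

*Proof.* For every $\gamma\ge3$ there is a connected cubic graph of girth at least $\gamma$ on $n=2^{O(\gamma)}$ vertices (Erdős and Sachs). Fix a spanning tree. The other $n/2+1$ edges form paths and cycles, so they contain a matching $Y$ of size at least $n/6$. Let $G$ consist of the tree edges, at cost 1, and the matching edges, at cost $\gamma$. The demands are $D=Y$, with unit penalties. The tree shows that $\mathrm{sf}(Y)\le n$.

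For $q\in Y$, let $O_q$ consist of all matching edges except $q$. Then $U(O_q)=\{q\}$ and $c(O_q)\le\gamma n/2$. To connect $q$ we must either buy the edge $q$ or complete a cycle through it. At least half the edges of any cycle are tree edges, so the cost is at least $\gamma/2$ in both cases.

For the first claim, choose $\gamma=\Omega(\log(1/\eta))$ so that $\eta n\le1/4$. Then (1) gives $\gamma/2\le\alpha_q+\gamma/4$ for every $q$, and so $\alpha(Y)\ge\gamma n/24$.

For the second, take $\beta=7C$ and $\gamma>2C\beta$. The sets $O_q$ force $X=\emptyset$. Taking $O$ to be the spanning tree then gives $n/6\le n/7$, a contradiction. $\square$

Finally, we show that the factor $1/\epsilon$ cannot be avoided by any efficient rule for choosing the demands. The theorem concerns such rules only. It does not restrict algorithms that choose the demands and build the forest together.

**Theorem 13.** *There are constants $c_0,\epsilon_0>0$ such that the following holds for every fixed $0<\epsilon\le\epsilon_0$. Suppose that a deterministic polynomial-time algorithm, given $z$ and an instance with unit penalties and a common root, always deletes at most $c_0z/\epsilon$ demands and leaves a set $X$ with $\mathrm{sf}(X)\le(1+\epsilon)OPT_z$. Then NP $\subseteq$ P/poly.*

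*Proof.* Consider formulas with $m$ clauses and $n=3m/5$ variables, in which each clause has three literals and each variable occurs in five clauses. Feige [13] showed that for some constant $\sigma>0$ it is NP-hard to distinguish satisfiable formulas from *bad* ones, in which every assignment falsifies at least $\sigma m$ clauses.

*The gadget.* All edges cost 1. The root $r$ is adjacent to a vertex for each literal, and to two vertices $a_C,b_C$ for each clause $C$. We add three kinds of terminals:

- for each variable $x$, a terminal adjacent to $x$ and $\bar x$;
- for each clause $C$, a terminal adjacent to $a_C$ and $b_C$;
- for each clause $C$, a terminal adjacent to $b_C$ and to the three literals of $C$.

Each of these is paired with $r$ in more than $c_0m/\epsilon$ demands, so with $z=m$ the algorithm cannot remove it. There is also one *optional* demand $\{r,a_C\}$ for each clause.

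A tree through $r$ costs as much as its number of other vertices. If it contains the terminals above, it contains a literal of each variable and one of $a_C,b_C$ for each clause. So it costs at least $W=2n+3m\le5m$. For a satisfiable formula, cost $W$ suffices to connect all demands. For any formula, cost $W$ suffices if the $m$ optional demands are dropped, since we can use all the $b_C$.

Suppose that the formula is bad and fewer than $\sigma m/2$ optional demands are dropped. Consider a tree of cost $W+w$ connecting the rest, and choose an assignment whose true literals lie in the tree. For each falsified clause $C$ whose optional demand remains, the tree contains either both $a_C$ and $b_C$, or both literals of a variable of $C$. Each surplus vertex accounts for at most five such clauses. Hence $w>\sigma m/10$.

*Naming a satisfiable formula.* Let $\epsilon_0=\sigma/100$, $c_0=\sigma^2/400$ and $k=\lfloor\sigma/(50\epsilon)\rfloor$. Then $k\ge2$ and $c_0/\epsilon<\sigma k/2$. Given a set of $k$ formulas with $m$ clauses each, list them lexicographically, identify the roots of their gadgets, and run the algorithm with $z=m$. Say that it *names* the first formula whose gadget loses the fewest optional demands. That gadget loses fewer than $\sigma m/2$ of them.

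If one formula is bad and the others are satisfiable, then $OPT_z\le kW$. Thus $\mathrm{sf}(X)\le kW+5\epsilon km\le kW+\sigma m/10$. By the analysis of the gadget, the bad formula is not named.

*The advice.* We finish with the argument used for selective sets [18]. Consider any family of $N\ge k$ satisfiable formulas with $m$ clauses. Every $k$-subset names one of its members. By averaging, there is a $(k-1)$-subset $S$ such that at least $(N-k+1)/k$ other members $\varphi$ are named in $S\cup\{\varphi\}$. Record $S$, remove $S$ and these members, and repeat. Each step removes at least a $1/k$ fraction of the family.

Starting from all satisfiable formulas with $m$ clauses, we record polynomially many sets before fewer than $k$ formulas remain, and we record those as well. A satisfiable $\varphi$ is either recorded or named in $S\cup\{\varphi\}$ for some recorded $S$. A bad $\varphi$ is neither. Polynomial advice therefore solves an NP-hard problem. $\square$
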